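# Offline Policy Comparison without Sufficient Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the shortest interval that offline data can certify for the difference between two policy values when some state-action pairs are never sampled. For a single policy, this interval has a known closed form, attained by environments that absorb the agent once it leaves the data. For a comparison, the worst-case environment may send the agent back many times, and we determine the computational cost of this. Let $H=1/(1-\gamma)$ be the horizon. We give a polynomial-time algorithm whose interval is valid and at most $O(H^{1/3}\log^3(2H))$ times as long as the optimal one. The factor $H^{1/3-c}$ is NP-hard for every $c>0$. For additive accuracy $\varepsilon$ and a contrast of $k$ policies, the optimal exponent of the running time is $\Theta((H/\varepsilon)^{(k-1)/2})$ under Gap-ETH. Unconditionally, this is also the number of states to which a nearly worst-case environment may have to return the agent.

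## 1 Introduction

Offline policy evaluation is usually a step towards a decision, such as whether a new policy should replace the current one. The relevant quantity is then a difference of values in one unknown environment.

Without sufficient exploration, even infinite data determine a value only up to an interval. The paper *Offline Policy Interval Estimation without Sufficient Exploration or Realizability*, cited as [OPI], calls its half-length the *minimax bias*. It identifies this bias with the norm of a distributional Bellman residual (DBR), using two environments that send every uncovered transition to an absorbing state.

We ask: **what is the minimax bias of a comparison, and can it be certified as easily?**

We first show that neither subtracting the two intervals nor subtracting the two DBRs gives the answer (Section 4). An environment can return both policies to a covered state where they behave slightly differently. It can then use the uncovered pairs as a memory that accumulates these differences.

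We therefore formulate the approximation of the optimal interval (Section 5). For multiplicative accuracy, the polynomial-time threshold is the cube root of the horizon (Theorems 6.1 and 6.3). For additive accuracy, we determine the size of the worst-case environments and the exponent of the running time (Theorems 7.1 and 7.2). Sections 2 and 3 give the background, and the appendices contain the full proofs.

**Mathematical notation.** For a function $f$ and a signed measure $\nu$ on a finite set, let $\langle f,\nu\rangle:=\sum_xf(x)\nu(x)$ and $\|\nu\|_{\rm TV}:=\sum_x|\nu(x)|$. Let $|\nu|$ be the absolute value of $\nu$. We write $a\wedge b:=\min\{a,b\}$, $a_+:=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. The sign of zero is $+1$.

## 2 Related Work

The closest work falls into two groups, summarized in Table 1.

The first group constructs intervals for individual values. Jiang and Huang (2020) and Feng et al. (2021) obtain validity from realizability. [OPI] removes that assumption and characterizes the optimal interval. Alif et al. (2026) also leave unsupported rows free. Their assumption-free certificate for a comparison is dominance of the individual intervals.

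The second group compares policies in robust Markov decision processes (MDPs). Hardness results are given by Petrik et al. (2016), Engelen et al. (2026), and Song and Marrero (2026). There, the uncertainty set of each row is part of the input and is designed by the reduction. In the model of [OPI], every row is either known or entirely free, so those reductions do not apply directly. We know of no earlier approximation threshold for this model.

Table 1: Comparison with earlier results.

| Work | Target | Unknown rows | Result |
|---|---|---|---|
| [OPI] | One value | Free | Optimal interval |
| Alif et al. | Difference | Free | Sufficient certificate |
| Robust MDP comparisons | Difference | Prescribed sets | Hardness |
| This paper | Difference | Free | Ratio $H^{1/3\pm o(1)}$ |
| This paper | Contrast of $k$ values | Free | Exponent $\Theta((H/\varepsilon)^{(k-1)/2})$ |

Our proofs borrow several classical ideas. Counters for weak evidence come from finite-memory hypothesis testing (Hellman and Cover, 1970), and we select their states by random coding (Gallager, 1968). Vlassis et al. (2012) used independent sets to prove hardness for stochastic controllers. We also use polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), touching paraboloids (Caffarelli and Cabré, 1995), and the grouping of clauses by dispersers (Chalermsook et al., 2017).

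## 3 Preliminaries

**Completions.** Let $\mathcal S,\mathcal A$ be finite. An MDP has initial distribution $\iota$, transitions $T$, rewards in $[-1,1]$ with mean $\rho$, and discount $\gamma\in(0,1)$. Values are normalized by $1-\gamma$. The data consist of $n$ independent initial states and $n$ independent transition records, with state-action pairs drawn from $\beta$.

Let $\mathcal U\ne\emptyset$ be the set of pairs outside $\operatorname{supp}\beta$. A *completion* is an arbitrary choice of $\rho(x)$ and $T(\cdot|x)$ for $x\in\mathcal U$. Completions describe exactly the environments that the data cannot distinguish. A state $s$ is a *re-entry state* of a completion if $T(s|x)>0$ for some $x\in\mathcal U$.

We assume that $\mathcal S$ contains two known absorbing *sinks* $\perp_\pm$ with rewards $\pm1$. They play the role of the absorbing state appended in [OPI].

**Exit measures.** Fix stationary policies $\pi_1,\dots,\pi_k$. Run $\pi_i$ from $s$, let $\tau\ge0$ be its first time in $\mathcal U$, and put
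$$v_i^s:=(1-\gamma)\mathbb E\sum_{t<\tau}\gamma^tr_t,\qquad \nu_i^s(x):=\mathbb E[\gamma^\tau;\ x_\tau=x].$$
These quantities do not depend on the completion and are computed by solving linear systems. They satisfy $|v_i^s|\le1-\nu_i^s(\mathcal U)$. A superscript $\iota$ denotes averaging over $s\sim\iota$. In [OPI], $\nu_i^\iota$ is the DBR at the projected importance weight (see the proof of its Lemma B.2).

In a completion, the value function $V_i$ and the Q-function $z_i$ restricted to $\mathcal U$ uniquely solve
$$V_i(s)=v_i^s+\langle z_i,\nu_i^s\rangle,\qquad z_i(x)=(1-\gamma)\rho(x)+\gamma\sum_sT(s|x)V_i(s).\tag{1}$$

## 4 Irreducible Bias in Offline Policy Comparison

For $\alpha\in\mathbb R^k$ with $\|\alpha\|_1\le2$, let $J^\alpha:=\sum_i\alpha_i\langle V_i,\iota\rangle$. Its range over completions is a compact interval $\mathcal I_\star=[J_-,J_+]$, the *optimal interval*. An estimator has the same mean under all completions, so the minimax bias is $\epsilon_\star:=(J_+-J_-)/2$.

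**Proposition 4.1.** *We have*
$$\Big\|\sum_i\alpha_i\nu_i^\iota\Big\|_{\rm TV}\le\epsilon_\star\le\sum_i|\alpha_i|\,\|\nu_i^\iota\|_{\rm TV},\qquad \sum_i\alpha_iv_i^\iota\in\mathcal I_\star.$$

*Proof.* The upper bound follows from $|z_i|\le1$. Given $f:\mathcal U\to[-1,1]$, assign $x$ the reward $f(x)$ and send it to a mixture of sinks with mean $f(x)$. Then every $z_i$ equals $f$. Varying $f$ proves the other claims. ∎

For one policy the bounds agree, recovering the formula of [OPI]. For $\alpha=(1,-1)$, either can be far off. Suppose that both policies begin with the same uncovered pair, so the bounds are $0$ and $2$. If the policies are identical, then $\epsilon_\star=0$. If instead there are two covered absorbing states at which they earn $(1,-1)$ and $(-1,1)$, then $\epsilon_\star=2\gamma$.

## 5 Problem Setup: Minimax-Bias Comparison

**Definition 5.1.** As in [OPI], an interval is *valid* if it contains $\mathcal I_\star$. It is *$\varepsilon$-approximately optimal* if its Hausdorff distance from $\mathcal I_\star$ is at most $\varepsilon$. A valid interval has *ratio $K$* if its half-length is at most $K\epsilon_\star$.

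**Problem 5.1.** *Given the covered part of the MDP, $\iota$, $\gamma$, the policies and $\alpha$, compute a short valid interval.*

The input $\mathcal P$ is rational and has bit length $|\mathcal P|$. Supplying the covered part exactly isolates the irreducible bias. Corollary 7.3 treats sampled data.

## 6 Multiplicative Approximation of Optimal Interval

Let $k=2$ and $\alpha=(1,-1)$. For each state, define
$$\mu_s:=\gamma\nu_2^s,\qquad\delta_s:=\gamma(\nu_1^s-\nu_2^s),\qquad\kappa_s:=1-\mu_s(\mathcal U)\ge1/H,$$
$$b_s:=\gamma(v_1^s-v_2^s),\qquad e_s:=|b_s|+|\delta_s(\mathcal U)|.$$
The effect of returning repeatedly to one state is measured by
$$d_0:=\max_{s\in\mathcal S,\,X\subset\mathcal U}\frac{e_s+|\delta_s|(X)}{\kappa_s+\mu_s(X)}.\tag{2}$$

To do better, the environment needs many states that each distinguish the policies and whose exits barely overlap. For $\omega>0$ and $S\subset\mathcal S$, we measure these properties by
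$$p_s(\omega):=\mu_s\{x:|\delta_s(x)|>\omega\mu_s(x)\},\qquad
Q(S):=\min_w\sum_x\Big(\sum_{s\in S}w_s\sqrt{\mu_s(x)}\Big)^2.$$
Here $w$ ranges over distributions on $S$, and $Q(\emptyset):=\infty$. Thus $-\log Q(S)$ is the cutoff rate of the substochastic channel $s\mapsto\mu_s$. Let $\bar Q$ be obtained by rounding each nonzero square root up to a power of two, so $Q\le\bar Q\le4Q$.

Put
$$\Lambda:=1+\lceil\log_2H\rceil,\qquad\xi:=1/\lceil H^{1/3}\rceil,\qquad K:=2^{16}\Lambda^3/\xi.$$
We say that $d>0$ *passes* if, for some $m\in\{1,2,4,\dots\}$ with $m\le H$,
$$\bar Q\big(\{s:p_s(d/m)\ge24m^2(\kappa_s+\xi)\}\big)\le\frac{\xi}{4m}.\tag{3}$$

> **Algorithm 6.1: Comparison interval.**
> 1. Set $d\leftarrow d_0$.
> 2. While $0<d\le1$ and $d$ passes, double $d$.
> 3. Return the interval with center $v_1^\iota-v_2^\iota$ and half-length $\|\nu_1^\iota-\nu_2^\iota\|_{\rm TV}+K(d\wedge1)\|\nu_2^\iota\|_{\rm TV}$.

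**Theorem 6.1.** *Algorithm 6.1 runs in time $\operatorname{poly}(|\mathcal P|)$ and returns a valid interval of ratio $O(H^{1/3}\log^3(2H))$.*

*Proof (sketch).* If $d$ passes, random coding finds $m$ informative states with nearly disjoint exits. Arranged as a counter, they separate the policies by order $d$. Conversely, from any completion with separation $Kd$, we extract states that satisfy (3). The full proof is in Appendix A. ∎

Checking when the returned half-length vanishes gives an exact criterion for identification.

**Corollary 6.2.** *We have $\epsilon_\star=0$ if and only if either $\nu_1^\iota=\nu_2^\iota=0$, or $(v_1^s,\nu_1^s)=(v_2^s,\nu_2^s)$ for every state. In particular, a nonzero difference is identified only when both values are.*

The cube root is optimal.

**Theorem 6.3.** *For every $c>0$, approximating $\epsilon_\star$ within a factor $O(1+H^{1/3-c})$ is NP-hard, even for two deterministic policies.*

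Appendix B proves this by making $\epsilon_\star$ proportional, up to logarithms, to the independence number of a graph.

## 7 Additive Approximation of Optimal Interval

Now fix any $k\ge2$, and put $\mathfrak m:=(H/\varepsilon)^{(k-1)/2}$ for $\varepsilon\in(0,1]$.

**Theorem 7.1.** *Each endpoint of $\mathcal I_\star$ is attained within $\varepsilon$ by a completion with $O_k(\mathfrak m)$ re-entry states. A valid, $\varepsilon$-approximately optimal interval can be computed in time $(|\mathcal S|H/\varepsilon)^{O_k(\mathfrak m)}\operatorname{poly}(|\mathcal P|)$.*

The computational converse uses Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that, for some $c_0>0$, no $O(2^{c_0M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $c_0M$ clauses.

**Theorem 7.2.** *Fix a rational $\alpha$ whose entries are nonzero and include both signs. There are $c,\varepsilon_0,H_0>0$ such that the following hold for all rational $\varepsilon\le\varepsilon_0$ and $H\ge H_0$, even for deterministic policies.*

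1. *In some instance with horizon $H$, every completion with $J^\alpha\ge J_+-\varepsilon$ has at least $c\mathfrak m$ re-entry states.*
2. *Under Gap-ETH, no algorithm approximates $\epsilon_\star$ within $\varepsilon$ on all instances with horizon $H$ in time $O(|\mathcal P|^{c\mathfrak m})$.*

The exponent is thus sharp jointly in the horizon and the accuracy. In contrast, polynomially many samples suffice. Let $\beta_{\min}$ be the smallest positive mass of $\beta$.

**Corollary 7.3.** *Let $n_0=\lceil CH^2\varepsilon^{-2}(|\mathcal S|+\log(|\mathcal S||\mathcal A|/\zeta))\rceil$ for a large absolute constant $C$. From $n\ge n_0$ samples, one can compute an interval that is valid with probability at least $1-\zeta$. If $n\beta_{\min}\ge2n_0$, it is both valid and $2\varepsilon$-approximately optimal with that probability.*

The proofs are in Appendices C and D.

## 8 Conclusion

The minimax bias of one value is a residual norm. The minimax bias of a difference also depends on how much evidence the unexplored part of the environment can store. This leads to the threshold $H^{1/3}$ and the exponent $(H/\varepsilon)^{(k-1)/2}$.

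Our results concern finite models, and the constants are not optimized. The logarithmic factor in Theorem 6.1 and the multiplicative threshold for three or more policies remain open.

## A Proof of Theorem 6.1

Let $\Delta\le2$ be the maximum of $|z_1(x)-z_2(x)|$ over completions and $x\in\mathcal U$. Call $d$ *attainable* if some random completion and some fixed sign satisfy $\pm\mathbb E[z_1(x)-z_2(x)]\ge d$ for all $x$. Negating all rewards preserves these notions and $\mu_s,\delta_s,\kappa_s,e_s$, while it negates $b_s$.

For $q\in\mathbb R^2$, $r\in[-1,1]$ and any $z:\mathcal U\to\mathbb R^2$, put
$$\ell_q(t):=(1+t)q_1-q_2,\qquad P_i(s,r;z):=(1-\gamma)r+\gamma(v_i^s+\langle z_i,\nu_i^s\rangle).$$
Let $h(x):=z_1(x)-q_1$ and $B(x):=\ell_q(t)-\ell_{z(x)}(t)$. Direct expansion gives
$$\ell_{P(s,r;z)}(t)-\ell_q(t)=(1+t)\big(b_s+q_1\delta_s(\mathcal U)+\langle h,\delta_s\rangle\big)+tc-\kappa_s\ell_q(t)-\langle B,\mu_s\rangle,\tag{4}$$
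where $c=(1-\gamma)r+\gamma v_2^s$ satisfies $|c|\le\kappa_s$. We drop the subscript $s$ when the state is clear.

### A.1 Constructing environments

**Lemma A.1.** *Let $q^0=-\mathbf1,q^1,\dots,q^m,q^{m+1}=\mathbf1$, and let $\hat z$ take values in their convex hull. Suppose that, whenever an index $1\le j\le m$ maximizes $\ell_{q^j}(t)$ over all $m+2$ points, some state satisfies $\ell_{P(s,0;\hat z)}(t)\ge\ell_{q^j}(t)$. Then some completion has $z_1-z_2\ge\hat z_1-\hat z_2$.*

*Proof.* Let $\mathcal K$ be the convex hull of all $P(s,r;\hat z)$. The sinks give $\pm\mathbf1\in\mathcal K$, so $\ell_{\hat z(x)}(t)\le\max_{p\in\mathcal K}\ell_p(t)$ for every $t$. By separation, some $p(x)\in\mathcal K$ has $p_1(x)\ge\hat z_1(x)$ and $p_2(x)\le\hat z_2(x)$.

The convex weights of $p(x)$ define $\rho(x)$ and $T(\cdot|x)$. The Bellman operators in (1) are monotone contractions. Hence $z_1\ge\hat z_1$ and $z_2\le\hat z_2$. ∎

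**Lemma A.2.** *The number $(d_0/64)\wedge(1/8)$ is attainable.*

*Proof.* Let $(s,X)$ attain (2), and assume $b_s\ge0$. Put $d=(d_0/32)\wedge(1/4)$, $f=\frac12\operatorname{sign}\delta_s(\mathcal U)$ and $q^1=(f,f-d)$. On $X$, let $\hat z(x)$ be the midpoint of $q^1$ and $\operatorname{sign}(\delta_s(x))\mathbf1$. Elsewhere let $\hat z=q^1$.

If $q^1$ is a maximizer, then $d+tf\ge|t|$. Thus $|t|$, $\ell_{q^1}(t)$ and $B$ are at most $2d$. Also $B=0$ off $X$, and $\langle h,\delta\rangle\ge|\delta|(X)/4$. Therefore (4) is at least
$$\tfrac18(e+|\delta|(X))-4d(\kappa+\mu(X))\ge0.$$
Lemma A.1 gives $z_1-z_2\ge d/2$. ∎

**Lemma A.3 (Counter).** *Let $\omega>0$ and $d=m\omega\in[d_0,1]$. Suppose that states $s_1,\dots,s_m$ and a partition $U_1,\dots,U_m$ of $\mathcal U$ satisfy, for some $\xi'\ge0$,*
$$\mu_{s_j}(U_j^c)\le\xi',\qquad p_{s_j}(\omega)\ge24m^2(\kappa_{s_j}+\xi').$$
*Then $d/48$ is attainable.*

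*Proof.* Put $g=1/(m+1)$, $f_j=-1+2jg$, $d'=d/16$ and $q^j=(f_j,f_j-d'(1-f_j^2))$. Let $Y_j\subset U_j$ consist of the pairs with $|\delta_{s_j}(x)|>\omega\mu_{s_j}(x)$. On $Y_j$, let $\hat z(x)$ be the midpoint of $q^j$ and $q^{j\pm1}$, according to the sign of $\delta_{s_j}(x)$. On $U_j\setminus Y_j$, let $\hat z=q^j$.

Suppose that $1\le j\le m$ maximizes $\ell_{q^j}(t)=d'(1-f_j^2)+tf_j$. Comparison with the sinks gives $|t|\le2d'\le1/8$. Hence $\ell_{q^j}(t)\le3d'$ and $B\le5d'$. The two differences $\ell_{q^j}(t)-\ell_{q^{j\pm1}}(t)$ are nonnegative and sum to $8d'g^2$. Thus $B\le4d'g^2\le\omega g/4$ on $Y_j$.

Apply (4) with $s=s_j$. Since $\mu(Y_j)\ge p(\omega)/2$, the pairs in $Y_j$ contribute at least
$$\big(\tfrac78-\tfrac14\big)\omega g\,\mu(Y_j)\ge\frac{d\,p(\omega)}{8m^2}\ge3d(\kappa+\xi').$$
The pairs in $U_j\setminus Y_j$ contribute zero. By (2), all remaining terms cost at most
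$$\tfrac98\big(e+2|\delta|(U_j^c)\big)+5d'(\kappa+\xi')\le3d(\kappa+\xi').$$
Lemma A.1 now gives $z_1-z_2\ge d'(1-f_j^2)/2$ on $U_j$.

The construction works for any ordering of the pairs $(s_j,U_j)$. Choose the ordering uniformly at random and use $m^{-1}\sum_{j=1}^m(1-f_j^2)\ge2/3$. ∎

**Lemma A.4.** *If $d\in[d_0,1]$ passes, then $d/48$ is attainable.*

*Proof.* Draw $2m$ states independently from a minimizing $w$ in (3). Assign each $x$ to an index maximizing $\mu_{s_j}(x)$. The mass lost by index $j$ is at most
$$\sum_{j'\ne j}\sum_x\sqrt{\mu_{s_j}(x)\mu_{s_{j'}}(x)},$$
whose expectation is at most $\xi/2$. In some outcome, at least $m$ indices therefore lose at most $\xi$. Keep $m$ of them, distribute the remaining pairs arbitrarily, and apply Lemma A.3. ∎

### A.2 Extracting a counter from a worst-case environment

**Lemma A.5.** *Let $d>0$, $d\ge d_0$ and $\Delta\ge48\Lambda d$. There are $\omega=d/m$ with $m\in\{1,2,4,\dots\}$ and $m\le H$, states $s_1,\dots,s_N$, and labels $j(x)\in\{1,\dots,N\}$ such that, for every $j$,*
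$$N\ge\frac{\Delta}{192\Lambda^3\omega},\qquad p_{s_j}(\omega)\ge\frac{\kappa_{s_j}N\Delta}{96\Lambda\omega},\tag{5}$$
$$\sum_x\mu_{s_j}(x)\,(|j-j(x)|-1)_+^2\le2p_{s_j}(\omega).\tag{6}$$

*Proof.* Negating rewards if necessary, take a completion with $\max_x(z_1-z_2)(x)=\Delta$. Define
$$W(t):=\max_{s,\ r=\pm1}\ell_{P(s,r;z)}(t).$$
This function is convex and 1-Lipschitz. By (1), it dominates each $\ell_{z(x)}$, so $W(0)\ge\Delta$.

*Step 1: a scale for each $t$.* For $|t|\le\Delta/4$, let $q=P(s,r;z)$ attain $W(t)$. Then $B\ge0$, $|h|\le2$, and the left side of (4) vanishes. Consequently
$$G:=\kappa\Delta+\langle B,\mu\rangle\le3\big(e+\langle|h|,|\delta|\rangle\big).$$

For $X=\{|\delta|>2d\mu\}$, inequality (2) gives $e+2|\delta|(X)\le4d\kappa$. The pairs with $|\delta|\le2d\mu/H$ contribute at most $4d\kappa$. The remaining pairs are covered by the at most $\Lambda$ sets $X_\omega=\{\omega\mu<|\delta|\le2\omega\mu\}$, with $\omega=d/m$ as in the statement. Since $24d\kappa\le G/2$, one of them satisfies
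$$u\sum_{x\in X_\omega}\mu(x)|h(x)|\ge2G,\qquad u:=24\Lambda\omega.$$

Put $D(t)=W(t+u)+W(t-u)-2W(t)$. The numbers $W(t\pm u)-\ell_q(t\pm u)$ are nonnegative and sum to $D(t)$. Since $\ell_{z(x)}\le W$, we obtain $u|h(x)|\le B(x)+D(t)$. Hence
$$p_s(\omega)D(t)\ge G=\kappa_s\Delta+\langle B,\mu_s\rangle.\tag{7}$$
In particular, $\Delta/H\le D(t)\le2u\le\Delta$.

*Step 2: a common scale.* On a set of $t$ of measure at least $\Delta/(2\Lambda^2)$, the scale $\omega$ is the same and $D(t)\in[Y,2Y]$ for one number $Y$. Choose a maximal $2u$-separated subset $t_1<\dots<t_N$, with associated states $s_j$. Then $4uN\ge\Delta/(2\Lambda^2)$, which is the first bound in (5).

The slope of $W$ rises by at least $Y/u$ inside each of the disjoint intervals $(t_j-u,t_j+u)$. Its total rise is at most $2$, so $NY\le2u$. Combining this with (7) gives the second bound in (5).

*Step 3: labels.* Minimize the nonnegative convex function $W-\ell_{z(x)}$ over $[t_1,t_N]$, and let $t_{j(x)}$ be nearest to a minimizer. If $|j-j(x)|=l+1$, then $l$ of the above intervals lie between that minimizer and $t_j$. Their distances from $t_j$ are at least $u,3u,\dots,(2l-1)u$. Integrating the slope gives
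$$(W-\ell_{z(x)})(t_j)\ge Yl^2.$$
Now (7) and $D(t_j)\le2Y$ imply (6). ∎

### A.3 Analysis of the algorithm

*Validity.* Suppose $d>0$, $d\ge d_0$ and $\Delta\ge Kd$. We show that $d$ passes. Lemma A.5 gives $N\ge288m/\xi$ and
$$p_{s_j}(d/m)\ge48m^2\kappa_{s_j}/\xi^2\ge24m^2(\kappa_{s_j}+\xi).$$
The last step uses $\xi^3\le1/H\le\kappa_{s_j}$, which is the source of the cube root.

Put $a_j(x)=1+(|j-j(x)|-1)_+^2$, so $\sum_j1/a_j(x)\le6$. By Cauchy–Schwarz and (6),
$$\sum_x\Big(\frac1N\sum_j\sqrt{\mu_{s_j}(x)}\Big)^2\le\frac6{N^2}\sum_j\langle a_j,\mu_{s_j}\rangle\le\frac{18}N.$$
The left side of (3) is thus at most $72/N\le\xi/(4m)$, and $d$ passes.

If $d_0=0$, the two systems in (1) coincide and $\Delta=0$. In all cases, the final $d$ therefore satisfies $\Delta\le K(d\wedge1)$. Validity follows from
$$J^\alpha-(v_1^\iota-v_2^\iota)=\langle z_1,\nu_1^\iota-\nu_2^\iota\rangle+\langle z_1-z_2,\nu_2^\iota\rangle.\tag{8}$$

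*Ratio.* Either $d=d_0$, or $d/2$ passed. By Lemmas A.2 and A.4, $(d\wedge1)/96$ is attainable. By Proposition 4.1, the last term in (8) has absolute value at most $3\epsilon_\star$ in every completion. Hence $(d\wedge1)\|\nu_2^\iota\|_{\rm TV}\le288\epsilon_\star$, and the ratio is at most $1+288K$.

*Running time.* A maximizing set in (2) is a superlevel set of $|\delta_s|/\mu_s$, so sorting finds $d_0$. Its bit length is polynomial, which bounds the number of doublings. Each test solves at most $\Lambda$ rational convex quadratic programs, each in polynomial time (Kozlov et al., 1979). ∎

## B Proof of Theorem 6.3

A *port* is a state at which all policies take the same uncovered action. We identify it with that state-action pair. At every other state, $\pi_i$ takes its own covered action $i$. Unused actions are covered and arbitrary.

Let $\mathcal G$ be a non-complete graph with $M$ vertices and independence number $I\ge2$. Set $a=1/M$ and $H=100M^3$. Create ports $x_v^\pm$ and $x_{vw}$ for distinct vertices $v,w$. Identify $x_{vw}$ with $x_{wv}$ exactly when $vw$ is an edge.

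Each vertex has a state $s_v$ with reward zero. Both actions move to each $x_{vw}$ with probability $1/M$. Action 2 moves to each of $x_v^\pm$ with probability $1/(2M)$, and action 1 does so with probabilities $(1\pm a)/(2M)$. The initial state is a separate port.

Here $\kappa_{s_v}\le2/H$ and $d_0\le a$. All states have $e_s=0$, and only the vertex states have $\delta_s\ne0$.

An independent set gives $I$ states with disjoint exits. They satisfy
$$p_{s_v}(a/2)=\gamma^2/M\ge24I^2\kappa_{s_v}.$$
Lemma A.3 with $\xi'=0$ makes $aI/96$ attainable. As in Section A.3, $\epsilon_\star\ge aI/288$.

Conversely, $\epsilon_\star\le\Delta$. If $\Delta\ge48\Lambda a$, apply Lemma A.5 with $d=a$. Its states have $p_{s_j}(\omega)>0$, so they are vertex states. Each of their exits has mass at least $p_{s_j}(\omega)/2$, so (6) gives $|j-j(x)|\le3$ on these exits. Every seventh state therefore yields an independent set. Thus $I\ge N/7\ge\Delta/(1344\Lambda^3a)$.

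In either case,
$$aI/288\le\epsilon_\star\le1344\Lambda^3aI.$$
For $0<c<1/3$, an $O(H^{1/3-c})$ approximation would approximate $I$ within $O(M^{1-3c}\log^3M)$. Approximating the independence number within $M^{1-c}$ is NP-hard for every such $c$ (Zuckerman, 2007). Larger $c$ only makes the task harder. ∎

## C Proofs of Theorem 7.1 and Corollary 7.3

We use the following form of polytope approximation (Bronshtein and Ivanov, 1975; Agarwal et al., 2004). For $\delta\in(0,1]$, every finite $Y\subset[-1,1]^k$ has a subset of size at most $C_k\delta^{-(k-1)/2}$ whose convex hull is within sup-norm Hausdorff distance $\delta$ of $\operatorname{conv}Y$.

*Proof of Theorem 7.1.* Put $\delta=\varepsilon/(10H)$ and $\mathcal V_s(z):=(v_i^s+\langle z_i,\nu_i^s\rangle)_i$. Enumerate all nonempty $S\subset\mathcal S$ of at most the above size, and all maps $y$ from $S$ to a $\delta$-net of $[-1,1]^k$.

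For each choice, solve a linear program. Its variables are rewards $\rho(x)\in[-1,1]$ and distributions $T(\cdot|x)$ on $S$. It maximizes $\langle\alpha,\mathcal V_\iota(\hat z)\rangle$ subject to
$$\hat z(x)=(1-\gamma)\rho(x)\mathbf1+\gamma\sum_{s\in S}T(s|x)y(s),\qquad\|\mathcal V_s(\hat z)-y(s)\|_\infty\le3\delta\quad(s\in S).$$
Let $\hat J_+$ be the largest optimum.

Given any completion, apply polytope approximation to $\{V(s)\}$ and round the selected points to the net. This produces $\hat z$ with $\|\hat z-z\|_\infty\le2\delta$, which is feasible. Hence $\hat J_+\ge J_+-4\delta$.

Conversely, every feasible point defines a completion satisfying
$$\|z-\hat z\|_\infty\le\gamma(\|z-\hat z\|_\infty+3\delta).$$
Its contrast is within $6H\delta$ of the objective. Thus $\hat J_+\le J_++6H\delta$, and the maximizing completion is within $\varepsilon$ of $J_+$. Treat the lower endpoint likewise and return $[\hat J_--4\delta,\hat J_++4\delta]$. The enumeration gives the running time. ∎

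*Proof of Corollary 7.3.* Treat pairs with fewer than $n_0$ records as uncovered, and estimate the others from their first $n_0$ records. By Hoeffding's inequality and a union bound, with probability $1-\zeta/2$ all estimated rewards, transition rows and $\iota$ have $\ell_1$ error at most $\varepsilon/(8H)$.

These errors change each value by at most $\varepsilon/4$, uniformly over completions. Run Theorem 7.1 and widen each side by $\varepsilon/2$. The result is valid. If $n\beta_{\min}\ge2n_0$, a Chernoff bound shows that all covered pairs are retained with probability $1-\zeta/2$. The Hausdorff error is then at most $2\varepsilon$. ∎

## D Proof of Theorem 7.2

We build a lattice of states such that any nearly optimal completion must use a constant fraction of its sites. A site will be usable only if a group of clauses is nearly satisfied. Ports and policies are as in Appendix B. Other auxiliary notation is local to this appendix.

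### D.1 Construction

**Parameters.** Products and exponentials of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. Put
$$E:=\Big\{t\in\mathbb R^k:\sum_it_i=0\Big\},\qquad F_p(t):=\frac1k\sum_ip_ie^{t_i}.$$
On $E$, we have $F_{\mathbf1}\ge1$, and $F_{\mathbf1}(t)\to\infty$ as $|t|\to\infty$.

Let $\lambda\le1/400$ be a small constant depending on $k$, fixed in Step 3 below. Put $r=2+\sqrt{2/\lambda}$. Choose $R>r$ so that $F_{\mathbf1}(t)>2$ when $|t|\ge R-r$. Choose integers $L\ge8ke^{R+1}$ and $L'\ge ke^{2r}L$.

Assume $\eta:=L^2/H\le1/2$. Let $a>0$ have rational $e^a$ and satisfy $\tau:=a^2/\eta\le\lambda$. Define
$$\mathbb L_b:=\{t\in a\mathbb Z^k\cap E:|t|\le b\}.$$
The *sites* are the points of $\mathbb L_R$. Their number $m$ satisfies $m\asymp_k|\mathbb L_1|\asymp_ka^{-(k-1)}$. Each site carries a nonempty multiset of clauses, its *group*.

**Costs.** Let $\sigma_i=\operatorname{sign}\alpha_i$, and let $\mathbf1_\pm$ indicate the coordinates of each sign. Set $L_i=L'$ if $\sigma_i=1$ and $L_i=L$ otherwise. Define
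$$Z_i(s):=L_i(1-\sigma_iV_i(s))/2\ge0.$$
The sinks have costs $A^+=L\mathbf1_-$ and $A^-=L'\mathbf1_+$. Our constants ensure
$$2<F_{A^+}(t)\le F_{A^-}(t)\qquad(|t|\le r).\tag{9}$$
Put $P(s):=(1-\gamma)A^++\gamma Z(s)$.

We can create a covered state satisfying $P(s)=b+\sum_xw_xZ(x)$ in every completion, provided that
$$w_x\ge0,\qquad b\ge(1-\gamma)A^+,\qquad b_i/L_i+\sum_xw_{x,i}\le\gamma^2.\tag{10}$$
To do so, give action $i$ reward $\sigma_i$. It moves to port $x$ with probability $w_{x,i}/\gamma^2$, to $\perp_{-\sigma_i}$ with probability $(b_i-(1-\gamma)A_i^+)/(\gamma^2L_i)$, and otherwise to $\perp_{\sigma_i}$.

**States.** Create a port $x_o$ for each $o\in\mathbb L_{R+1}$ and a port $x_v$ for each Boolean variable. The two literals of $v$ have penalties $N_v=\mathbf1_+Z(x_v)$ and $N_{\bar v}=\mathbf1_-Z(x_v)$. Let $\xi$ be uniform on the differences $\mathbf e_i-\mathbf e_j$ of distinct basis vectors. The remaining states are as follows.

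- For each site $o$ and each choice of one literal per clause of its group, create a *node* with
$$P=\eta e^{-o}+(1-\eta)\mathbb E[e^{a\xi}Z(x_{o+a\xi})]+\tfrac\eta4\bar N,\tag{11}$$
where $\bar N$ is the average penalty of the chosen literals.
- For each $o\in\mathbb L_{R+1}\setminus\mathbb L_R$, create a *boundary state* with $P=e^{-o}$.
- Create an absorbing state $\top$ at which action $i$ earns $-\sigma_i$.
- Create the initial state $s_0$ with
$$P_i(s_0)=\frac{L_i}2+\frac{\theta L_i}{k|\alpha_i|}\operatorname*{avg}_{y\in\mathbb L_1}e^{y_i}Z_i(x_y),$$
where $\theta>0$ is a rational constant with $\theta eL_i/(k|\alpha_i|)\le1/4$.

All these prescriptions satisfy (10). The lower bound on $b$ follows from $(1-\gamma)L=\eta/L$. For a node, the last sum in (10) is at most
$$\eta/8+(1-\eta+a^2)+\eta/4\le1-\eta/2\le\gamma^2.$$
For the boundary and initial states it is at most $3/4\le\gamma^2$.

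For an explicit constant $J_1$ independent of the clauses,
$$J^\alpha=J_1-\frac{2\theta}\gamma(\Phi-1),\qquad\Phi:=\operatorname*{avg}_{y\in\mathbb L_1}F_{Z(x_y)}(y).\tag{12}$$
By (9), $\Phi$ is maximized by giving each port reward $-1$ and sending it to $\top$. Hence $J_-$ is also explicit and independent of the clauses.

### D.2 Completeness and soundness

**Lemma D.1.** *If one assignment satisfies all groups, then $J_+\ge J_1$.*

*Proof.* Using the sinks, set $Z(x_v)=A^+$ for true variables and $A^-$ for false ones. True literals then have zero penalty. Give $x_o$ reward $1$ and send it to its boundary state, or to a node at $o$ that chooses only true literals. The vectors $Z(x_o)=e^{-o}$ solve the Bellman equations, so $\Phi=1$. ∎

**Lemma D.2.** *There is $\kappa=\kappa(k)>0$ with the following property. If a completion has $J^\alpha\ge J_1-\theta\lambda\tau$, then at least $\kappa m$ sites contain a re-entry state. Moreover, one assignment violates at most a $\tau$ fraction of the clauses in each of at least $\kappa m$ groups.*

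*Proof.* Let $g(t)$ be the minimum of $F_{P(s)}(t)$ over $\perp_+$ and the re-entry states that are not ports. Gradients are taken within $E$. Constants in $O(\cdot)$ depend only on $k$, and not on $\lambda$.

*Step 1: ports.* For every port $x$ and $|t|\le r$,
$$F_{Z(x)}(t)\ge g(t).\tag{13}$$
Indeed, (9) gives $F_{Z(x)}(t)\ge\sum_sT(s|x)F_{P(s)}(t)$. Suppose that the minimum $f$ of the left side over ports were below $g(t)$. Every target would then have $F_{P(s)}(t)\ge(1-\gamma)g(t)+\gamma f>f$, a contradiction.

*Step 2: contact points.* Call $y\in\mathbb L_1$ *tight* if $g(y)\le1+\lambda\tau$. For such $y$, let $t$ minimize $g(t)+\lambda|t-y|^2$ over $E$. Then $|t|\le r-1$ and $g(t)\le2$. By (9) and the choice of $R$, a state attaining $g(t)$ must be a node. We assign $y$ to its site.

The paraboloid
$$\psi(u):=g(t)+\lambda|t-y|^2-\lambda|u-y|^2$$
lies below $g$ and touches it at $t$. By (11) and (13),
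$$g(t)\ge\eta+(1-\eta)\mathbb E g(t+a\xi)+\tfrac\eta4F_{\bar N}(t).$$
Since $\mathbb E\psi(t+a\xi)=g(t)-2\lambda a^2$, we obtain
$$(1-\eta)\mathbb E(g-\psi)(t+a\xi)+\tfrac\eta4F_{\bar N}(t)\le\eta(g(t)-1)+2\lambda a^2\le3\lambda a^2.$$
The left side is nonnegative, so $g(y)\ge g(t)\ge1-2\lambda\tau$. It follows that $|t-y|^2\le3\tau$ and $|t|\le2$. For every $\xi$, the same display yields
$$(g-\psi)(t+a\xi)=O(\lambda a^2),\qquad\|\bar N\|_1\le12e^2k\lambda\tau\le k\tau/4.\tag{14}$$

*Step 3: each site receives boundedly many tight points.* Suppose that $y,y'$ are assigned to the same site. Let $t,t'$ be their contact points and $p,p'$ the vectors $P$ of their nodes. These vectors differ only in their penalties, so $|p-p'|=O(a^2)$ by (14).

For every $q$ we have $qe^t=F_q(t)\mathbf1+k\nabla F_q(t)$. Since $F_p$ touches $\psi$ at $t$,
$$\nabla F_p(t)=-2\lambda(t-y),\qquad pe^t=\mathbf1+O(\lambda).\tag{15}$$

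Put $u=t'-t$, so $|u|\le4$. Choose distinct $i,j$ at which $u$ is largest and smallest, and let $\xi=\mathbf e_i-\mathbf e_j$. Put $\tilde t=t+a\xi$, and let $F_{\tilde p}$ attain $g(\tilde t)$. By (14), $F_{\tilde p}(\tilde t)=g(t)+O(\lambda a)$. In particular, $\tilde p=O(1)$.

The nonnegative function $F_{\tilde p}-\psi$ has value $O(\lambda a^2)$ at $\tilde t$ and Hessian $O(1)$ within distance one. Taking a step of length $\sqrt\lambda a$ against its gradient shows that this gradient is $O(\sqrt\lambda a)$. Thus $\tilde pe^{\tilde t}=pe^t+O(\sqrt\lambda a)$. By (15) and $a\le\sqrt\lambda$,
$$(\tilde p-p)e^t=-a\xi+O(\sqrt\lambda a).$$

Minimality gives $F_{\tilde p-p}(\tilde t)\le0$ and $F_{\tilde p-p}(t')\ge F_{p'-p}(t')\ge-O(a^2)$. Subtracting,
$$-O(a^2)\le\big\langle(\tilde p-p)e^t,\ e^u-e^{a\xi}\big\rangle=-a(e^{u_i}-e^{u_j})+O(\sqrt\lambda a|u|+a^2).$$
Now $e^{u_i}-e^{u_j}\ge e^{-4}|u|/\sqrt k$. Fixing $\lambda$ small enough gives $|u|=O(a)$. Equation (15) then gives $|y-y'|=O(a/\lambda)$. The number of tight points at a site is therefore bounded in terms of $k$.

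*Step 4: counting and decoding.* Let $\phi$ be the fraction of tight points. By (12), (13) and Step 2,
$$1+\lambda\tau/2\ge\Phi\ge1+\lambda\tau(1-3\phi).$$
Hence $\phi\ge1/6$. By Step 3, tight points are assigned to at least $\kappa m$ sites, each containing a re-entry node.

Declare $v$ true if $\|N_v\|_1\le\|N_{\bar v}\|_1$. By (13) and Step 2, these norms sum to at least $kg(0)\ge k/2$. Every false literal thus has norm at least $k/4$. By (14), at most a $\tau$ fraction of the literals chosen by each of the above nodes are false. ∎

### D.3 Conclusion of the proof

Choose $e^a=1+1/j$, with $j$ a positive integer, so that $5\varepsilon\le\theta\lambda\tau\le20\varepsilon$. This is possible for small $\varepsilon_0$, because consecutive choices of $a$ differ by a factor of at most two. Then $a^2\asymp\varepsilon/H$ and $m\asymp\mathfrak m$. Applying Lemmas D.1 and D.2 to any jointly satisfiable groups proves the first claim.

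For the second, fix $H$ and $\varepsilon$, and take a Gap-ETH instance with $M\ge m$ clauses. Duplicate fewer than $m$ clauses and split the result into $m$ equal blocks. In the negative case, every assignment violates at least a $c_0/4$ fraction of the clauses in each of at least $c_0m/4$ blocks.

Form each group from $D$ blocks, so that every set of at least $c_0m/4$ blocks is missed by fewer than $\kappa m$ groups. A random choice fails with probability at most $4^m(1-c_0/4)^{D\kappa m}$. Thus a suitable choice exists with $D$ depending only on $k$ and $c_0$. It is independent of the formula and can be fixed in advance.

Take $\varepsilon_0$ small enough that $\tau<c_0/(4D)$. Satisfiable formulas then give $J_+\ge J_1$, while negative instances give $J_+<J_1-5\varepsilon$. Since $J_-$ is known, approximating $\epsilon_\star$ within $\varepsilon$ distinguishes the cases.

There are at most $m\,3^{D\lceil M/m\rceil}$ nodes. Constructing the instance and running an $O(|\mathcal P|^{c\mathfrak m})$-time algorithm therefore takes
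$$2^{O(c+1/m)M}\operatorname{poly}(M)$$
time, where the constant in the exponent is independent of $H$ and $\varepsilon$. For sufficiently small $c$ and $\varepsilon_0$, this contradicts Gap-ETH. ∎
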